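# On the Lower Bound for Detecting Some Defective Items in Group Testing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing, some of $n$ items are defective, and a test reports whether a chosen subset contains one of them. We consider non-adaptive randomized algorithms that must find $\ell$ defective items without knowing how many there are. Bshouty and Haddad-Zaknoon proved that $\Omega\big(\frac{\ell\log^2 n}{\log\ell+\log\log n}\big)$ tests are necessary when $\ell\le n^c$ for a constant $c<1$. Bshouty later obtained the tight bound $\Omega(\ell\log^2(n/\ell))$ by an entropy argument.

We give a short proof of the theorem of Bshouty and Haddad-Zaknoon. The items become defective one at a time in random order, and we count the tests that change their answers. The proof consists of two probability estimates and one sum. It uses no entropy and never looks at the size of a test. A variant recovers the tight bound, also without entropy. Both proofs apply to arbitrary monotone tests, including threshold tests.

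## 1 Introduction

Group testing is the problem of learning about an unknown set $I\subseteq[n]=\{1,\dots,n\}$ of *defective items* from pooled tests. A *test* is a set $Q\subseteq[n]$. Its answer is $1$ when $Q$ meets $I$ and $0$ when it does not. We write $d=|I|$. The model goes back to Dorfman's work on blood screening [6].

An algorithm is *non-adaptive* if it chooses all its tests before it sees any answer. It is *randomized* if its tests and output may depend on a random seed. It must then succeed with a prescribed probability on each set $I$.

Here the goal is to output any $\ell$ elements of $I$. Deterministic versions of this problem were studied by Katona [10], by Ahlswede, Deppe and Lebedev [1], and by Gerbner and Vizer [7]. Bshouty and Haddad-Zaknoon [5] gave bounds for all combinations of adaptivity, randomness and knowledge of $d$. Their main theorem [5, Theorem 14] concerns non-adaptive randomized algorithms that do not know $d$ and succeed with probability at least $3/4$. It states that, for every constant $c<1$ and $\ell\le n^c$, such an algorithm needs
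$$\Omega\left(\frac{\ell\log^2 n}{\log\ell+\log\log n}\right)$$
tests. The purpose of this paper is to give a simpler proof of that theorem.

### 1.1 Detecting $\ell$ Defective Items When $d$ Is Unknown

Table 1 lists the bounds we prove. Both hold already for success probability $2/3$.

| | Lower bound | Range | First proved in | Proved here in |
|---|---|---|---|---|
| (1) | $\Omega\big(\ell\log^2 n/(\log\ell+\log\log n)\big)$ | $\ell\le n^c$ | [5] | Theorem 1 |
| (2) | $\Omega\big(\ell\log^2(n/\ell)\big)$ | $\ell\le n/16$ | [4] | Theorem 2 |

**Table 1.** Lower bounds for non-adaptive randomized algorithms that do not know $d$.

- For (1), suppose the algorithm makes $t$ tests, and let the items become defective in random order. By symmetry, the output at step $d$ contains the newest item with probability $\Omega(\ell/d)$. The algorithm can learn about this item only from the answers that have just changed. There are at most $(t+1)^k$ ways to change at most $k$ answers, and these are too few unless $k$ is about $\log(n/d)/\log t$ or more. Each test changes its answer at most once, so
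$$t\gtrsim\sum_d\frac{\ell}{d}\cdot\frac{\log(n/d)}{\log t}\approx\frac{\ell\log^2(n/\ell)}{\log t}.$$
The factor $\log t$ is the denominator in (1).

- For (2), we watch the same process only at the steps $4\ell,16\ell,64\ell,\dots$. On average, the observation at which a test first answers $1$ differs by $O(1)$ between two independent runs. Each test therefore costs $O(1)$ in the count instead of $\log t$. The proof of (1) does not depend on this argument.

### 1.2 Known Results and Proofs

- The proof of (1) in [5] divides the tests into classes by size and selects a class with few tests. It then chooses $d$ so that all smaller and larger tests have predictable answers. Simulating those tests gives an algorithm that violates a lower bound for known $d$. Large values of $\ell$ are treated separately.

- Bshouty [4] proved (2), which implies (1), together with a matching upper bound. His proof is the simplest earlier one that we know. A Fano-type lemma bounds the information needed at each dyadic value of $d$. A second lemma bounds the total entropy of one answer over these values, treating three ranges of $d|Q|/n$. The chain rule and subadditivity combine the two. Our proof of (1) needs neither lemma, and it has no decomposition into scales. Our proof of (2) does share Bshouty's principle that a test is unpredictable at few scales. For $\ell=1$, the bound $\Omega(\log^2n)$ is also listed in [2, Table 1].

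- Several of our ingredients are known from other settings. Lemma 1 is an instance of backwards analysis [11], and a random permutation is used in [8] to make an output uniform in the same way. A chain of defective sets appears in the deterministic lower bound of [5, Theorem 10]. In the proof of (2), collecting outputs along nested random sets follows the encoding argument of Kapralov et al. [9] for the universal relation. The inequality $u_{j+1}\le u_j^2$ in that proof is the standard argument behind the threshold theorem of Bollobás and Thomason [3].

No result from these works is assumed below.

### 1.3 Applications

Call a function $f:2^{[n]}\to\{0,1\}$ a *monotone test* if $f(I)\le f(J)$ whenever $I\subseteq J$. Monotonicity is the only property of a test that our proofs use, so Theorems 1 and 2 hold for arbitrary monotone tests.

In particular, they hold for threshold tests, which answer $1$ when $|Q\cap I|\ge\theta$, even if $\theta$ varies from test to test. Bshouty [4] asks about the cost of not knowing $d$ in such models. Theorem 2 shows that his lower bound persists for every choice of thresholds. We do not determine the optimal dependence on $\theta$.

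## 2 Definitions and Preliminary Results

This section fixes the model and introduces the random process. We write $\log$ for the logarithm to base $2$, and $T_I(Q)$ for the answer of the test $Q$ on the defective set $I$.

A non-adaptive randomized algorithm with $t\ge1$ tests draws a seed $s$, which determines tests $Q_1,\dots,Q_t$. Its output is a set $L$ of at most $\ell$ items, determined by $s$ and the answers $T_I(Q_1),\dots,T_I(Q_t)$. There is no loss of generality here, since we can add empty tests and truncate a longer output. The algorithm *succeeds* if $|L|=\ell$ and $L\subseteq I$.

**Definition 1.** Such an algorithm *detects $\ell$ defective items* if it succeeds with probability at least $2/3$ for every $I\subseteq[n]$ with $|I|\ge4\ell$.

This asks no more of the algorithm than [4] or [5] does, so our lower bounds apply in both of their settings.

Let $x_1,\dots,x_n$ be a uniformly random ordering of $[n]$, independent of $s$. Put $I_d=\{x_1,\dots,x_d\}$, and let $L_d$ be the output with seed $s$ when the defective set is $I_d$. The same seed, and hence the same tests, are used for every $d$.

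**Lemma 1.** *If the algorithm detects $\ell$ defective items, $d\ge4\ell$ and $1\le m\le d$, then*
$$\Pr[x_m\in L_d]\ge\frac{2\ell}{3d}.$$

*Proof.* Condition on $s$ and on the set $I_d$. This fixes $L_d$, while $x_m$ is uniform in $I_d$. With probability at least $2/3$, the pair $(s,I_d)$ is such that $L_d$ consists of $\ell$ of the $d$ elements of $I_d$. ∎

## 3 Non-Adaptive and Randomized

We begin with result (1) in Table 1, the theorem of Bshouty and Haddad-Zaknoon.

**Theorem 1.** *Let $\ell\le n/16$. If a non-adaptive randomized algorithm with $t$ tests detects $\ell$ defective items, then*
$$t\ln(t+1)\ge\frac{\ell}{6}\ln^2\frac{n}{16\ell}.$$
*In particular, for every constant $c<1$ and $\ell\le n^c$,*
$$t=\Omega\left(\frac{\ell\log^2 n}{\log\ell+\log\log n}\right).$$

*Proof.* Let $F_d\subseteq[t]$ index the tests whose answers on $I_{d-1}$ and $I_d$ differ. An answer can change only from $0$ to $1$, so $\sum_d|F_d|\le t$.

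Fix $d$ with $4\ell\le d\le n/4$, and define the real number $k\ge0$ by $(t+1)^k=n/(4d)$. Condition on $s$ and $I_{d-1}$. Then $F_d$ determines the answers on $I_d$, and hence determines $L_d$.

The set $[t]$ has at most $(t+1)^{\lfloor k\rfloor}\le n/(4d)$ subsets of size at most $k$. The outputs that correspond to these subsets together contain at most $\ell n/(4d)$ items. These items are fixed by the conditioning, while $x_d$ is uniform among $n-d+1\ge3n/4$ items. Therefore
$$\Pr\big[x_d\in L_d\text{ and }|F_d|\le k\big]\le\frac{\ell n/(4d)}{3n/4}=\frac{\ell}{3d}.$$
By Lemma 1, $\Pr[x_d\in L_d]\ge2\ell/(3d)$. Hence $\Pr[|F_d|>k]\ge\ell/(3d)$, and
$$\mathbf E|F_d|\ge\frac{\ell}{3d}\cdot k=\frac{\ell}{3d}\cdot\frac{\ln(n/(4d))}{\ln(t+1)}.$$
We sum over $d$. Since $\frac1z\ln\frac{n}{4z}$ is non-negative and decreasing for $0<z\le n/4$,
$$t\ln(t+1)\ \ge\ \frac{\ell}{3}\sum_{d=4\ell}^{\lfloor n/4\rfloor}\frac1d\ln\frac{n}{4d}\ \ge\ \frac{\ell}{3}\int_{4\ell}^{n/4}\frac1z\ln\frac{n}{4z}\,\mathrm dz\ =\ \frac{\ell}{6}\ln^2\frac{n}{16\ell}.$$

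For $\ell\le n^c$, the right side is $\Omega(\ell\log^2n)$. If $t\ge\ell\log^2n$, the second claim is immediate. Otherwise $\ln(t+1)=O(\log\ell+\log\log n)$, and the claim follows by division. ∎

## 4 Non-Adaptive and Randomized: The Tight Bound

The same process gives result (2) in Table 1, which is due to Bshouty [4].

**Theorem 2.** *Let $\ell\le n/16$ and $r=\lfloor\frac14\log(n/\ell)\rfloor$. If a non-adaptive randomized algorithm with $t$ tests detects $\ell$ defective items, then*
$$t\ge\frac{\ell r^2}{8}=\Omega\left(\ell\log^2\frac n\ell\right).$$

*Proof.* Put $d_j=4^j\ell$. Since $r\ge1$ and $16^r\ell\le n$, we have $d_{r+1}\le n$, and every fixed $S\subseteq[n]$ satisfies
$$\Pr[S\subseteq I_{d_r}]\le(d_r/n)^{|S|}\le4^{-r|S|}.\tag{$*$}$$

Let $U=L_{d_1}\cup\dots\cup L_{d_r}$ and $N=|U\cap I_{d_r}|$. For each $j\in[r]$, apply Lemma 1 with $d=d_j$ to the $3d_j/4$ indices $m$ with $d_{j-1}<m\le d_j$. This gives
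$$\mathbf E[N]\ge\sum_{j=1}^r\frac{3d_j}{4}\cdot\frac{2\ell}{3d_j}=\frac{\ell r}{2}.$$

Let $h_i$ be the number of $j\in[r]$ for which $Q_i$ answers $0$ on $I_{d_j}$, and let $h=(h_1,\dots,h_t)$. Define $h'$ in the same way from the same seed and an independent random ordering. Put $\Delta=\|h-h'\|_1$.

To bound $\mathbf E[\Delta]$, fix $s$ and $i$, and let $u_j$ be the probability that $Q_i$ answers $0$ on a uniform $d_j$-set. A uniform $d_{j+1}$-set can be drawn by taking the union of two independent uniform $d_j$-sets and filling it up with uniformly chosen new items. The answer on this set is $0$ only if it is $0$ on both smaller sets, so $u_{j+1}\le u_j^2$. The two orderings give different answers at step $d_j$ with probability $2u_j(1-u_j)$. Thus
$$\mathbf E\big[\,|h_i-h_i'|\ \big|\ s\,\big]\le\sum_{j=1}^r2u_j(1-u_j)\le2\sum_{j=1}^r(u_j-u_{j+1})\le2,$$
and so $\mathbf E[\Delta]\le2t$.

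Now condition on $s$ and $h'$, which leaves the first ordering uniform. The test $Q_i$ answers $0$ on $I_{d_j}$ exactly when $j\le h_i$, so $h$ determines $U$. For each possible value $v$ of $h$, let $U_v$ be the corresponding value of $U$. It has at most $\ell r$ elements. We have
$$2^{2rN-\Delta}\le\sum_v\ \sum_{S\subseteq U_v}2^{-\|v-h'\|_1}\,4^{r|S|}\,\mathbf 1[S\subseteq I_{d_r}],$$
because the left side is the term with $v=h$ and $S=U\cap I_{d_r}$. Taking expectations and using $(*)$, we get
$$\mathbf E\big[2^{2rN-\Delta}\big]\le2^{\ell r}\sum_{w\in\mathbb Z^t}2^{-\|w\|_1}=2^{\ell r}3^t.$$
This holds for every $s$ and $h'$, and therefore without the conditioning. By Jensen's inequality,
$$\ell r^2-2t\le\mathbf E[2rN-\Delta]\le\ell r+t\log3.$$
Hence $t\ge\ell r(r-1)/4$, which proves the theorem for $r\ge2$.

For $r=1$, each seed allows at most $2^t$ outputs. Success on $I_{d_1}$ and $(*)$ then give $2/3\le2^t4^{-\ell}$, so $t\ge\ell$. ∎
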